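# Entropy-Optimal Random Variate Generation by Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse transform method obtains a random variate from a quantile function and is monotone in its seed, but it can consume more random bits than necessary. The generator of Saad and Lee consumes the fewest possible bits for any finite-precision cumulative distribution function (CDF), but it evaluates the CDF once per output digit and can be far from monotone. This article asks how much of inversion an entropy-optimal generator can keep.

We consider finite distributions and an oracle that returns an exact quantile together with the CDF values on both sides of it. If all atoms are promised to be below $2^{1-k}$, a small change to inversion attains the Knuth–Yao optimum with fewer than $(H-k)/2+3$ expected queries, where $H$ is the entropy. Every generator that is entropy-optimal under this promise needs $(H-k)/2-O(\log(H-k+2))$ expected queries on *every* distribution with atoms below $2^{-k}$. For a floating-point CDF with $m$ mantissa bits and atoms below $2^{1-m}$, three expected queries suffice, and all arithmetic is exact in the format of the CDF. The new generator and inversion fall on opposite sides of any fixed threshold with probability at most twice the largest atom. Finally, for distributions with two consecutive dyadic atom sizes and query budgets above a polylogarithmic threshold, we determine up to constant factors the trade-off between this probability and the worst-case number of queries.

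## 1 Introduction

A probability distribution can be presented by its CDF $F$, its quantile function $Q$, or a random variate generator. The inverse transform method links these representations through the formula $X=Q(U)$, with $U$ uniform on $[0,1)$. It is fast whenever $Q$ is fast. It is also monotone in $U$, so similar distributions give similar outputs from the same seed, a property used in simulation with common random numbers [3, 8].

Saad and Lee [12] show how to keep the three representations consistent on a finite-precision computer. From a numerical CDF over an $n$-bit number format, they synthesize an exact quantile function and an exact generator. The generator is *entropy-optimal*: it attains the minimum expected number of random bits found by Knuth and Yao [10].

**Key Challenges.** The synthesized generator agrees with $Q(U)$ only in distribution. It never calls $Q$, and it evaluates $F$ exactly $n$ times per variate. Saad and Lee report that the inexact generators of the GNU Scientific Library are faster by a median factor of 6.4, and they attribute the gap to these evaluations. The generator can also scramble the order of its seeds, however small the atoms are (Example 6.4).

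Inversion with lazily drawn bits [9] preserves the order, but it is not entropy-optimal. Optimality depends on the binary digits of the *differences* of consecutive CDF values. It is not evident that an optimal generator can be steered by inspecting $F$ near a single quantile.

**This Work.** We show that it can. Our generator follows inversion until its pointer lands on probability mass that has already been assigned to a shorter seed, and then it steps over that mass. On any input, it takes at most one such step on average.

We measure its cost in *cell queries*, each of which returns an exact quantile and the two adjacent CDF values. In the table, $H$ is the Shannon entropy and $\rho$ is the largest atom. The *disorder* measures the departure from monotonicity (Def. 6.1).

| Method | Entropy cost | Expected oracle calls | Disorder |
|---|---|---|---|
| Lazy inversion [9] | $<H+3$ | $\le H/2+O(1)$ cell queries | $0$ |
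| Saad and Lee [12] | optimal | $n$ CDF evaluations | can be $\ge 1/4-\rho$ as $\rho\to0$ |
| This work, any CDF | optimal | $<H/2+3$ cell queries | $\le\rho$ |
| This work, floating-point CDF, $\rho<2^{1-m}$ | optimal | $\le 3$ cell queries | $\le\rho$ |

**Contributions.**

**(C1) Entropy-optimal inversion (§4.1).** We give an exact generator with a parameter $k\ge0$. Whenever $\rho<2^{1-k}$, it is entropy-optimal and makes fewer than $(H-k)/2+3$ expected cell queries. The condition is vacuous for $k=0$.

**(C2) A matching lower bound (§4.2).** No generator that is entropy-optimal under this promise can save more than $O(\log(H-k+2))$ queries on any input with $\rho<2^{-k}$.

**(C3) A finite-precision implementation (§5).** For floating-point CDFs with $m$ mantissa bits, the choice $k=m$ gives at most three expected cell queries, and every intermediate value is a float of the same format. An untrusted approximate quantile can be used to answer the queries. Its accuracy affects only the number of CDF evaluations.

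**(C4) Near-monotonicity and its price (§6).** The generator has disorder at most $\rho$, and some inputs force $\rho/2$. For atoms in $\{2^{-d},2^{-d-1}\}$, the best disorder that an entropy-optimal generator can guarantee with at most $W$ queries per run is $\Theta(2^{-d}(1+d/\log W))$, provided that $W$ exceeds a constant multiple of $d^4$.

These results count oracle calls. We make no claims about wall-clock time. Proofs appear in the appendices.

## 2 Overview

Consider the probabilities $(1/8,1/4,1/4,3/8)$. They divide the unit interval into the cells
$$[0,\tfrac18),\quad[\tfrac18,\tfrac38),\quad[\tfrac38,\tfrac58),\quad[\tfrac58,1).$$
Lazy inversion keeps a pointer $t=(0.u_1\dots u_\ell)_2$ and looks up its cell whenever a 1 bit moves it. It stops when $[t,t+2^{-\ell})$ fits inside that cell. The second and third cells are misaligned with the dyadic intervals, so inversion spends three bits on outcomes that need only two.

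Our generator uses the fact that a half-open interval of length $1/4$ contains exactly one multiple of $1/4$, whatever its alignment. After two bits, it deletes a piece of length $1/4$ from the right end of each cell that is long enough. A pointer in a deleted piece halts. Thus the pointers $1/4$, $1/2$, and $3/4$ return the outcomes 2, 3, and 4.

The surviving set is $[0,\frac18)\cup[\frac58,\frac34)$, and the surviving pointer is $0$. If the next bit is 0, the pointer stays in place. If it is 1, the pointer moves to the next surviving multiple of $1/8$, which is $5/8$.

| Seed | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 | Expected bits |
|---|---|---|---|---|---|---|---|---|---|
| Inversion | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 4 | 2.75 |
| This work | 1 | 4 | 2 | 2 | 3 | 3 | 4 | 4 | 2.25 |

The deletions are never carried out explicitly. Whether a point has been deleted depends only on the two endpoints of its own cell.

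## 3 Preliminaries

Logarithms are in base 2. The outcomes are $1,\dots,N$. For an $n$-bit number format, $N=2^n$ and the outcomes are its bit strings in increasing order.

A CDF is a sequence $0=F(0)\le F(1)\le\dots\le F(N)=1$. Write
$$p_x=F(x)-F(x-1),\qquad \rho=\max_x p_x,\qquad H=\sum_x p_x\log(1/p_x).$$
The *cell* of $x$ is $[F(x-1),F(x))$. For $t\in[0,1)$, the quantile $Q(t)$ is the outcome whose cell contains $t$.

We write $[p]_\ell=\lfloor 2^\ell p\rfloor\bmod 2$ for the $\ell$th binary digit of $p$. The roundings of $z$ down and up to a multiple of $h$ are $\lfloor z\rfloor_h$ and $\lceil z\rceil_h$, and $z\bmod h=z-\lfloor z\rfloor_h$.

**Definition 3.1.** An *oracle generator* is a deterministic algorithm with access to three operations:

- `RandBit()` returns the next bit of an i.i.d. fair stream $u_1,u_2,\dots$;
- a *CDF query* at $x$ returns $F(x)$;
- a *cell query* `Cell(t)` returns $(x,F(x-1),F(x))$, where $x=Q(t)$.

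Either kind of query is said to *expose* the outcome $x$. The output is denoted by $X$. The *entropy cost* $C$ is the number of calls to `RandBit`, and the *seed* is $U=(0.u_1u_2\dots)_2$. The generator is *exact* for $F$ if $\Pr(X=x)=p_x$ for all $x$.

As in [12], every bit that is examined counts toward $C$, and no state is kept between variates. For fixed $F$, the runs of a generator form a binary tree with labeled leaves, called its discrete distribution generating (DDG) tree.

**Theorem 3.2 (Knuth and Yao [10]).** *An exact generator minimizes $\mathbb E[C]$ if and only if its DDG tree has exactly $[p_x]_\ell$ leaves labeled $x$ at depth $\ell$, for all $x$ and $\ell\ge0$. In that case $H\le\mathbb E[C]<H+2$.*

Such a generator is *entropy-optimal* for $F$.

**Definition 3.3.** For an integer $k\ge0$, let $\mathcal F_k$ be the class of CDFs on $1,\dots,N$ with $\rho<2^{1-k}$. In particular, $\mathcal F_0$ contains every CDF.

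## 4 Entropy-Optimal Generators from Quantile Queries

### 4.1 Inversion with Deletions

**Definition 4.1.** Fix a level $\ell\ge0$ and put $h=2^{-\ell}$. For a cell $[a,b)$, let
$$c=\mathrm{Cut}(a,b,h)=a+((b-a)\bmod h).$$
The *deleted segment* of the cell is $[c,b)$, which has length $\lfloor b-a\rfloor_h$. The *residual set* $R_\ell$ is the union of the intervals $[a,c)$ over all cells, so that $R_{\ell+1}\subseteq R_\ell$.

Let $G_\ell$ be the set of multiples of $2^{-\ell}$ in $[0,1)$. At level $\ell$, a point of $G_{\ell+1}$ is *even* if it lies in $G_\ell$ and *odd* otherwise. It *survives* if it lies in $R_\ell$.

**Proposition 4.2.** *At each level, the number of surviving points is even. In increasing order, they alternate between even and odd, beginning with an even point.*

**Definition 4.3.** A *successor rule* is a sequence of bijections $\sigma_\ell$ from the even to the odd surviving points of level $\ell$. Together with an integer $k\ge0$, it defines the following generator.

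Start with the pointer $t=(0.u_1\dots u_k)_2$. In round $\ell=k,k+1,\dots$, return $Q(t)$ if $t\notin R_\ell$. Otherwise read $u_{\ell+1}$, and replace $t$ by $\sigma_\ell(t)$ if this bit is 1.

**Theorem 4.4.** *For every successor rule and every $k$, this generator is exact for all CDFs and entropy-optimal for all $F\in\mathcal F_k$.*

A false promise about the largest atom can therefore waste bits, but it cannot bias the output.

By Proposition 4.2, sending each even surviving point to the next surviving point is a successor rule. Algorithm 1 implements it.

```
Algorithm 1: Entropy-Optimal Inversion
Input: cell oracle for F; integer k ≥ 0

1  h ← 2^(−k);  t ← (0.u1…uk)₂, using k calls to RandBit
2  (x,a,b) ← Cell(t)
3  while t < Cut(a,b,h):                 ▷ internal node
4      if RandBit() = 1:
5          t ← t + h/2;  (x,a,b) ← Cell(t)
6          while t ≥ Cut(a,b,h):         ▷ skip a deleted segment
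7              t ← ⌈b⌉_(h/2);  (x,a,b) ← Cell(t)
8      h ← h/2
9  return x                              ▷ leaf
```

**Theorem 4.5.** *Algorithm 1 is exact for every CDF, and its expected number of queries is at most $2+(\mathbb E[C]-k)/2$. If $F\in\mathcal F_k$, it is entropy-optimal and this number is less than*
$$\frac{H-k}{2}+3.$$

A single run can skip many segments. However, at most one node of each depth skips any given cell, and so the cell of $x$ contributes at most $p_x$ to the expected number of skips.

### 4.2 A Lower Bound for Individual Inputs

The next result holds even for a generator designed with the particular input $F$ in mind. The set $V$ may be taken to be the floating-point numbers in $[0,1]$.

**Theorem 4.6.** *Let $\{0,1\}\subseteq V\subseteq[0,1]$. Suppose an oracle generator is entropy-optimal for every $V$-valued CDF in $\mathcal F_k$. Then, on every $V$-valued CDF with $\rho<2^{-k}$, its expected number $T$ of queries satisfies*
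$$T\ \ge\ \frac{H-k}{2}-\frac12\log\Bigl(1+\frac{H-k}{2}\Bigr)-1 .$$

Before any run reads bit $\ell+1$, the runs must collectively rule out a hidden atom of mass $2^{-\ell}$. The proof adds up the cost of doing so over all levels. Taking $k=0$ shows that some promise is necessary for a constant query bound.

## 5 Entropy-Optimal Inversion in Finite Precision

Consider an IEEE-754 format with $m$ mantissa bits and $E\ge3$ exponent bits, and put $D=2^{E-1}+m-2$. Its floats in the unit interval are
$$\mathbb F=\{\,j2^{-e}\in[0,1] : j,e\in\mathbb Z,\ 0\le j<2^{m+1},\ 0\le e\le D\,\}.$$
A *floating-point CDF* takes values in $\mathbb F$.

The probability $b-a$ of a cell need not be a float, but Algorithm 1 never has to form it. The cut is the least number that is at least $a$ and congruent to $b$ modulo $h$. Hence
$$\mathrm{Cut}(a,b,h)=(b\bmod h)+\begin{cases}\lfloor a\rfloor_h&\text{if } b\bmod h\ge a\bmod h,\\ \lceil a\rceil_h&\text{otherwise.}\end{cases}\tag{5.1}$$

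**Theorem 5.1.** *Let $F$ be a floating-point CDF and let $k\le m+1$. If cuts are computed by (5.1), then every real quantity computed by Algorithm 1 lies in $\mathbb F$, so no rounding error occurs. Moreover, $\mathbb E[C]\le m+2$, and the expected number of cell queries is at most $3+(m-k)/2$.*

**Corollary 5.2.** *With $k=m$, Algorithm 1 is exact and makes at most three expected cell queries on every floating-point CDF. It is entropy-optimal whenever $\rho<2^{1-m}$.*

**Remark 5.3.** The promise follows from an ordinary error bound. Suppose $F$ is uniformly within $\eta$ of a CDF whose increments between adjacent outcomes are at most $\varepsilon$. Then $\rho\le2\eta+\varepsilon$. For single-precision probabilities ($m=23$), it suffices that $\eta\le2^{-24}$ and $\varepsilon<2^{-23}$.

Library quantile functions are generally inconsistent with library CDFs [12, §2.2]. They can still serve as starting points for a search.

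**Proposition 5.4.** *Given a guess $y\in\{1,\dots,N\}$, the query `Cell(t)` can be answered exactly with at most $2+2\lceil\log(1+|y-Q(t)|)\rceil$ evaluations of $F$.*

With exact guesses, Corollary 5.2 gives at most three guesses and six CDF evaluations per variate on average. The generator of [12] uses 64 CDF evaluations for a double-precision outcome.

This saving requires guesses that are close to the quantiles of the *numerical* CDF. With CDF queries alone, even locating a point mass among $2^n$ outcomes takes $n$ evaluations in the worst case.

## 6 Nearly Monotone Entropy-Optimal Generators

### 6.1 Distance from Inversion

**Definition 6.1.** The *disorder* of an exact generator on $F$ is
$$\delta=\max_x\ \Pr\bigl(X\le x<Q(U)\bigr).$$

Since $X$ and $Q(U)$ have the same law, $2\delta$ is the largest probability that they fall on opposite sides of a threshold. In particular, $\delta=0$ if and only if $X=Q(U)$ almost surely.

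**Theorem 6.2.** *For every CDF and every $k$, Algorithm 1 satisfies $U<F(X)+p_X$ almost surely. Consequently, $\delta\le\rho$.*

**Corollary 6.3.** *Run Algorithm 1 with the same seed on two CDFs $F,F'$ whose atoms are at most $\rho$, obtaining $X,X'$. For every nondecreasing $g$,*
$$\mathbb E|g(X)-g(X')|\ \le\ \min\mathbb E|g(Y)-g(Y')|+2\rho\,\bigl(g(N)-g(1)\bigr),$$
*where the minimum is over all couplings of $Y\sim F$ and $Y'\sim F'$.*

**Example 6.4.** Entropy optimality alone gives no such guarantee. Let $N=2^n$ with $n\ge3$. Start from the uniform distribution and move the mass of the first outcome to the last, so that $\rho=2/N$.

The output prefixes 0, 00, and 01 have probabilities $1/2-1/N$, $1/4-1/N$, and $1/4$. On the input bits 00, Algorithm 1 of [12] selects the prefix 0 at depth two. It then selects 01 without reading another bit, because $[1/4-1/N]_2=0$ and $[1/4]_2=1$. Hence $X>N/4$ whenever $U<1/4$, and $\delta\ge1/4-1/N$.

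### 6.2 Bounding the Worst-Case Number of Queries

Algorithm 1 can occasionally skip a long run of cells. A different successor rule avoids this cost.

Fix $\ell$ and put $h=2^{-\ell}$. For $g\in G_\ell\cup\{1\}$, let $f(g)$ be the number of even surviving points below $g$ minus the number of odd ones. Proposition 4.2 gives $f(g)\in\{0,1\}$ and $f(0)=f(1)=0$. Although $f$ is defined by a global count, one query evaluates it.

**Proposition 6.5.** *If $g\in G_\ell$ lies in the cell $[a,b)$, then $f(g)=1$ if and only if $g\ge\mathrm{Cut}(a,b,h)$ and $0<b\bmod h\le h/2$.*

Let $B=2^s$ with $s\ge1$. For $0\le j\le\lceil\ell/s\rceil$, a *block of height $j$* is a half-open dyadic interval of length $\min(B^jh,1)$. The blocks form a tree in which each node has at most $B$ children. The *charge* of a block $[g,g')$ is $f(g')-f(g)\in\{-1,0,1\}$.

The nonzero charges among the children of a block alternate in sign. Pair the first charged child with the second, the third with the fourth, and so on. A *spare* child remains exactly when the block itself is charged, and it has the same charge as the block. Following spare children down from a charged block leads to a block of height zero, its *representative*. Whenever two siblings are paired, we *match* their representatives.

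**Algorithm 2** is the generator of Def. 4.3 with the following rule. If $t+h/2$ survives, then $\sigma_\ell(t)=t+h/2$. Otherwise, $\sigma_\ell(t)$ is the midpoint of the block matched with $[t,t+h)$. This block is found by climbing from $[t,t+h)$ until the current block is paired, and then descending from its partner.

**Theorem 6.6.** *Let $F\in\mathcal F_k$ take values that are multiples of $2^{-D}$ for some $D\ge1$, and put $\kappa=\lceil\log(1/\rho)\rceil$. Then Algorithm 2 is entropy-optimal, and:*

1. *every run makes $O(BD^2)$ queries;*
2. *the expected number of queries is at most $(H-k)/2+O(B\log(H-k+3))$;*
3. *the disorder is at most $\rho\,\bigl(2+(\kappa+1)/\log B\bigr)$.*

With $B=2$, the expected number of queries is still $O(1)$ when $H-k=O(1)$, and the worst case is polynomial in $D$. The disorder bound grows by a logarithmic factor. The next result shows that this loss is necessary.

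For $d\ge1$, let $\mathcal T_d$ be the class of CDFs on $2^{d+1}$ outcomes whose nonzero probabilities lie in $\{2^{-d},2^{-d-1}\}$. These are floating-point CDFs when $d\le m$.

**Theorem 6.7.** *Some CDF in $\mathcal T_d$ forces $\delta\ge2^{-d-1}=\rho/2$ for every entropy-optimal generator.*

*Moreover, suppose an oracle generator is entropy-optimal on $\mathcal T_d$ and makes at most $W\ge1$ queries in every run on this class. Then, on some CDF in $\mathcal T_d$,*
$$\delta\ \ge\ 2^{-d-2}\left(\Bigl\lfloor\frac{d}{\log(2W+1)}\Bigr\rfloor-1\right).$$

**Corollary 6.8.** *There is an absolute constant $c$ such that the following holds for all $d\ge1$ and $W\ge cd^4$. Among generators that are entropy-optimal on $\mathcal T_d$ and make at most $W$ queries per run, the least possible worst-case disorder on $\mathcal T_d$ is*
$$\Theta\bigl(2^{-d}(1+d/\log W)\bigr).$$

By Theorem 6.7, disorder $O(\rho)$ on $\mathcal T_d$ requires $2^{\Omega(d)}$ queries in some run. The rare long runs of Algorithm 1 are thus unavoidable at its level of monotonicity.

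## 7 Related Work

**Entropy-Optimal Generation.** The closest work is that of Saad and Lee [12], who make the refinement method of Knuth and Yao [10] efficient for numerical CDFs. We adopt their finite-precision model. The bound $m+2$ on the optimal entropy cost is theirs, in a slightly sharper form.

Their method has advantages that ours lacks. It needs no quantile information, and it is optimal for every prefix of the output. It also has a fixed-precision version that combines a CDF with a survival function. Our §4 and §6 apply to the distributions defined by such combinations, but Theorem 5.1 covers only floating-point CDFs.

For an explicit list of rational weights, Draper and Saad [6] obtain entropy cost below $H+2$ in linearithmic space. Their method preprocesses the whole list and is not entropy-optimal in general.

**Inversion.** The interval algorithm of Han and Hoshi [9] implements inversion with entropy cost below $H+3$. Devroye and Gravel [4] analyze inversion with a quantile oracle. They present it as a simpler alternative to building a Knuth–Yao tree, at the price of one extra bit in the general bound. For finite distributions with a cell oracle, Theorem 4.5 removes that price. We know of no earlier entropy-optimal generator for general CDFs with the query or disorder guarantees proved here.

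**Online Sampling.** Draper, Harris, and Saad [5] sample from computable-real CDFs by search. They use $H+O(1)$ bits for a single variate and achieve logarithmic total entropy loss over a sequence. Draper and Saad [7] prove lower bounds on the persistent space of online samplers. Those lower bounds concern memory, whereas ours concern the queries needed for exact optimality on one variate.

**Techniques.** Placing a regular grid over intervals of unequal length is the idea behind systematic sampling [11]. Our bound on skips resembles the analysis of guide tables [2]. Correcting an approximate quantile by search is classical [3, Ch. III], and Proposition 5.4 is exponential search [1]. The pairing in Algorithm 2 is related to the handling of carries along a fixed tree in [12] and to tree-based dependent rounding [13].

## 8 Conclusion

An entropy-optimal generator can be obtained from inversion with at most one skip on average. Given a bound on the largest atom, its expected query count is optimal up to a logarithmic additive term, and its disorder is within a factor of two of the best worst-case guarantee. We have not determined the query complexity when a generator may inspect future random bits and return the unused ones to the source. Theorem 4.6 does not apply to that model.

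## A Deferred Results in §4

For $p_x>0$, write $\lambda_x=\lceil\log(1/p_x)\rceil$. The cell of $x$ has a nonempty deleted segment at level $\ell$ if and only if $\ell\ge\lambda_x$. Also, $2^{-\lambda_x}\le p_x$. Sums involving $\lambda_x$ range over the outcomes with $p_x>0$.

**Proof of Proposition 4.2.** The list $G_{\ell+1}$ has even length and alternates, beginning with an even point. Each deleted segment is a half-open interval whose length is a multiple of $2^{-\ell}$, so it contains an even number of points of this list. Hence the total number of removed points is even, and so is the number removed before any surviving point. Every surviving point therefore keeps the parity of its rank. ∎

**Proof of Theorem 4.4.** The pointer maps the nodes of depth $k$ bijectively to $G_k$, and the internal nodes among them to $G_k\cap R_k$.

Suppose that the pointer maps the internal nodes of depth $\ell$ bijectively to $G_\ell\cap R_\ell$. Their 0-children then correspond to the even surviving points of level $\ell$. Their 1-children correspond, through $\sigma_\ell$, to the odd ones. So the nodes of depth $\ell+1$ correspond bijectively to $G_{\ell+1}\cap R_\ell$. The internal ones correspond to $G_{\ell+1}\cap R_{\ell+1}$, which continues the induction. The leaves correspond to $G_{\ell+1}\cap(R_\ell\setminus R_{\ell+1})$.

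Within the cell of $x$, the set $R_\ell\setminus R_{\ell+1}$ is a half-open interval of length
$$(p_x\bmod2^{-\ell})-(p_x\bmod2^{-\ell-1})=[p_x]_{\ell+1}\,2^{-\ell-1}.$$
It contains exactly $[p_x]_{\ell+1}$ points of $G_{\ell+1}$. Similarly, the deleted segment of $x$ at level $k$ contains $\lfloor2^kp_x\rfloor$ points of $G_k$. Therefore
$$\Pr(X=x)=2^{-k}\lfloor2^kp_x\rfloor+\sum_{\ell>k}[p_x]_\ell2^{-\ell}=p_x .$$
In particular, the generator halts almost surely.

If $p_x<2^{1-k}$, then $\lfloor2^kp_x\rfloor=[p_x]_k$ and all earlier digits of $p_x$ vanish. Theorem 3.2 now gives optimality on $\mathcal F_k$. ∎

**Proof of Theorem 4.5.** When the test on line 6 succeeds, all of $[t,b)$ is deleted. Line 7 moves to the first point of $G_{\ell+1}$ after this interval. Thus lines 5–7 find the next surviving point, which exists and is odd by Proposition 4.2. Theorem 4.4 gives exactness and optimality.

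Line 2 makes one query. The expected number of queries on line 5 is
$$\sum_{\ell\ge k}\tfrac12\Pr(C>\ell)=\tfrac12(\mathbb E[C]-k).$$

Each execution of line 7 in round $\ell$ leaves a deleted segment that lies between the round's initial pointer $t$ and $\sigma_\ell(t)$. The intervals $(t,\sigma_\ell(t))$ are disjoint for distinct even surviving points $t$. So each segment of level $\ell$ is skipped at most once, on the way to a single node of depth $\ell+1$. The expected number of queries on line 7 is therefore at most
$$\sum_x\sum_{\ell\ge\lambda_x}2^{-\ell-1}=\sum_x2^{-\lambda_x}\le1 .$$
For $F\in\mathcal F_k$, the last claim follows from $\mathbb E[C]<H+2$. ∎

**Proof of Theorem 4.6.** Fix the input $F$ and assume $T<\infty$. For $\ell\ge k$, let $S_\ell$ be the set of outcomes that some run on $F$ exposes while having read at most $\ell$ bits. A *gap* is a maximal interval of outcomes disjoint from $S_\ell$. There are at most $|S_\ell|+1$ gaps.

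*Step 1: a gap with at least two outcomes has mass below $2^{-\ell}$.* Otherwise, choose an inclusion-minimal subinterval $J$ of the gap with $|J|\ge2$ and mass at least $2^{-\ell}$. Removing an endpoint of $J$ leaves mass below $2^{-k}$. This follows from minimality if $|J|\ge3$, and from $\rho<2^{-k}$ if $|J|=2$. Hence $J$ has mass below $2^{1-k}$.

Let $F'$ move all the mass of $J$ to $\min J$, and let $F''$ move it to $\max J$. Both CDFs take only values that $F$ takes, and both lie in $\mathcal F_k$. They give the same answer as $F$ to every query that, under $F$, exposes an outcome outside $J$.

By induction on the steps of a run, the generator behaves identically on $F$, $F'$, and $F''$ until it requests bit $\ell+1$. The trees for $F'$ and $F''$ thus have the same labeled leaves at depths up to $\ell$. By Theorem 3.2, the first tree has a leaf labeled $\min J$ at such a depth. The second has no leaf with this label, a contradiction.

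*Step 2: summing over levels.* If $x\notin S_\ell$ and $p_x<2^{-\ell}$, then the gap containing $x$ has mass below $2^{-\ell}$, whether or not it is a singleton. Therefore
$$\sum_{x\notin S_\ell,\ \lambda_x>\ell}p_x\ \le\ (|S_\ell|+1)\,2^{-\ell}.\tag{A.1}$$

Let $e_x$ be the least $\ell\ge k$ with $x\in S_\ell$, or $\infty$ if there is none. A random run exposes $x$ with probability at least $2^{-e_x}$. Each query exposes one outcome, so $\sum_x2^{-e_x}\le T$.

Put $m_x=\min(\lambda_x,e_x)\ge k$. Summing (A.1) over $\ell\ge k$ gives
$$\sum_xp_x(m_x-k)\ \le\ 2\sum_x2^{-e_x}+2\ \le\ 2T+2 .$$

*Step 3: comparison with the entropy.* By Jensen's inequality and $2^{-m_x}\le p_x+2^{-e_x}$,
$$H-\sum_xp_xm_x=\sum_xp_x\log\frac{2^{-m_x}}{p_x}\le\log\sum_x2^{-m_x}\le\log(1+T).$$
Thus $2T\ge H-k-2-\log(1+T)$. If $T\ge(H-k)/2$, there is nothing to prove. Otherwise, replace $T$ by $(H-k)/2$ inside the logarithm. ∎

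## B Deferred Results in §5

**Proof of Theorem 5.1.** Let $h=2^{-\ell}$ with $0\le\ell\le D$, and let $z=j2^{-e}\in\mathbb F$. If $z$ is not a multiple of $h$, then $e>\ell$, and so
$$z<2^{m+1-e}\le2^mh.\tag{B.1}$$
In that case $z\bmod h$ and $\lfloor z\rfloor_h$ are multiples of $2^{-e}$ in $[0,z]$, and $\lceil z\rceil_h$ is a multiple of $h$ that is at most $\min(1,2^mh)$. All three are floats. This is also true when $z$ is a multiple of $h$.

*Cuts.* Let $c=\mathrm{Cut}(a,b,h)$. If $b$ is a multiple of $h$, then $c=\lceil a\rceil_h\in\mathbb F$. Otherwise $b=j2^{-e}$ with $e>\ell$. Then $c$ is a multiple of $2^{-e}$ in $[0,b]$, so again $c\in\mathbb F$. Thus the operands and the result of (5.1) are floats.

*Pointers.* We claim that
$$R_\ell\subseteq[0,2^mh).\tag{B.2}$$
Consider a cell with $[a,c)$ nonempty. If $b$ is not a multiple of $h$, then $c\le b<2^mh$ by (B.1). Otherwise $c=\lceil a\rceil_h>a$, and (B.1) applied to $a$ gives $c\le2^mh$. This proves (B.2).

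Since $R_D$ is empty, the loop body runs only for $\ell<D$, so $h/2$ is a float. Every pointer computed in round $\ell$ is a multiple of $h/2$. It is at most the round's final pointer, which lies in $R_\ell$. By (B.2), it equals $j2^{-\ell-1}$ with $j<2^{m+1}$, and is a float. The initial pointer is a float because $k\le m+1\le D$.

*Costs.* For $\ell\ge k$, the proof of Theorem 4.4 and (B.2) give
$$\Pr(C>\ell)=2^{-\ell}\,|G_\ell\cap R_\ell|\le\min(1,2^{m-\ell}).$$
For $\ell<k\le m+1$, the right side equals 1, so it again bounds $\Pr(C>\ell)$. Summing over $\ell\ge0$ gives $\mathbb E[C]\le m+2$. Theorem 4.5 then gives the query bound, and Corollary 5.2 is the case $k=m$. ∎

**Proof of Proposition 5.4.** Extend $F$ by 0 to the left and by 1 to the right. Evaluate $F(y)$. If $F(y)>t$, probe $y-1,y-2,y-4,\dots$ until a value at most $t$ appears. Otherwise, probe $y+1,y+2,y+4,\dots$ until a value above $t$ appears.

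This search stops at a distance $2^j$ with $j\le\lceil\log(1+|y-Q(t)|)\rceil$, after $j+2$ evaluations in total. At most $j$ bisection steps then find $x$ with $F(x-1)\le t<F(x)$, together with both values. ∎

## C Deferred Results in §6

**Proof of Theorem 6.2.** In round $\ell$, the pointer increases by at least $u_{\ell+1}2^{-\ell-1}$. The final pointer $t$ therefore satisfies
$$(0.u_1\dots u_C)_2\le t<F(X).$$
The leaf that is reached has probability $2^{-C}$, so $2^{-C}\le p_X$ by exactness. Hence $U<F(X)+p_X$. The event $X\le x<Q(U)$ now implies $F(x)\le U<F(x)+\rho$, which has probability at most $\rho$. ∎

**Proof of Corollary 6.3.** Let $A_x=\{X\le x\}$ and $A'_x=\{X'\le x\}$. Theorem 6.2 gives $\Pr(A_x\cup A'_x)\le\max(F(x),F'(x))+\rho$. Hence
$$\Pr(A_x\triangle A'_x)=2\Pr(A_x\cup A'_x)-F(x)-F'(x)\le|F(x)-F'(x)|+2\rho .$$
Under any coupling, the corresponding probability is at least $|F(x)-F'(x)|$. The result follows from the identity
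$$\mathbb E|g(X)-g(X')|=\sum_{x=1}^{N-1}\bigl(g(x+1)-g(x)\bigr)\Pr(A_x\triangle A'_x),$$
which holds for every coupling. ∎

**Proof of Proposition 6.5.** The interval $[0,g)$ contains equally many even and odd points. So $f(g)$ is the number of deleted odd points below $g$ minus the number of deleted even ones. Each complete deleted segment contributes zero. With $c=\mathrm{Cut}(a,b,h)$, the only other contribution is from $[c,g)$, when $c\le g$.

Since $g$ is even, this contribution is 1 if the first multiple of $h/2$ at or after $c$ is odd, and 0 otherwise. That multiple is odd exactly when $0<c\bmod h\le h/2$. Finally, $c\equiv b\pmod h$. ∎

**Proof of Theorem 6.6.** *Optimality.* A block $[g,g+h)$ of height zero has charge
$$\mathbf 1[g\in R_\ell]-\mathbf 1[g+h/2\in R_\ell].$$
Suppose it is charged, and take the highest block of which it is the representative. That block is not the root, which has charge zero. By maximality it is not a spare child, so it is paired with a sibling of opposite charge.

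The construction thus gives a perfect matching between the positive and the negative blocks of height zero. In a positive block only the even point survives, and in a negative block only the odd point survives. In an uncharged block, both survive or neither does. Hence $\sigma_\ell$ is a bijection, and Theorem 4.4 applies.

*Part 1.* By Proposition 6.5, we can *open* a block, meaning find the charges of its children, with at most $B+1$ queries. Round $\ell$ opens at most $2\lceil\ell/s\rceil$ blocks and makes at most two other queries. Only the rounds $\ell<D$ read a bit. The total is $O(BD^2)$.

*Part 2.* The initial query and the queries at $t+h/2$ contribute $1+(\mathbb E[C]-k)/2<(H-k)/2+2$ in expectation. The remaining cost is $O(B)$ times the number of blocks opened while climbing.

Let $n_\ell$ be the number of outcomes with $\lambda_x\le\ell$, and put $\nu_\ell=n_\ell2^{-\ell}$. The midpoint of a positive block of height zero is the first point of $G_{\ell+1}$ in some deleted segment. So there are at most $n_\ell$ possible climbs in round $\ell$, each occurring with probability $2^{-\ell-1}$.

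A climb opens a block of height $i+1$ only if it starts at the representative of a block of height $i$. There are at most $2^{\ell-i}$ such blocks. The expected number of blocks opened while climbing in round $\ell$ is therefore at most
$$\sum_{i\ge0}\min(\nu_\ell,2^{-i})\ \le\ \nu_\ell\,\varphi(\ell)+\frac{2}{(\ell-k+1)^2},\qquad\text{where }\varphi(y)=1+2\log(y-k+1).$$
The inequality follows by splitting the sum at $i=\lceil2\log(\ell-k+1)\rceil$.

The terms $2/(\ell-k+1)^2$ sum to $O(1)$ over $\ell\ge k$. The function $\varphi$ is positive, increasing, and concave on $[k,\infty)$, and $\lambda_x\ge k$ because $F\in\mathcal F_k$. Two applications of Jensen's inequality give
$$\sum_{\ell\ge k}\nu_\ell\varphi(\ell)=\sum_x\sum_{\ell\ge\lambda_x}2^{-\ell}\varphi(\ell)\le2\sum_xp_x\,\varphi(\lambda_x+1)\le2\varphi(H+2).$$
Since $H>k-1$, this is $O(\log(H-k+3))$.

*Part 3.* We have $\kappa\ge k$, and nothing is deleted at levels below $\kappa$. So the pointer at depth $\kappa$ is $t_\kappa=(0.u_1\dots u_\kappa)_2$.

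Fix $x$ and put $\tau=F(x)$. If $X\le x<Q(U)$, then the final pointer is below $\tau$ while $U\ge\tau$. There are two possibilities. The first is $t_\kappa<\tau\le U$, which has probability at most $2^{-\kappa}$. The second is that some round $\ell\ge\kappa$ moves the pointer from $[\tau,1)$ into $[0,\tau)$.

Such a move joins two paired siblings whose convex hull contains $\tau$. At each height, at most one block contains $\tau$, and the hulls of its pairs of children are disjoint. Round $\ell$ thus has at most $\lceil\ell/s\rceil$ such moves, each of probability $2^{-\ell-1}$. Therefore
$$\delta\le2^{-\kappa}+\sum_{\ell\ge\kappa}2^{-\ell-1}\Bigl(1+\frac\ell s\Bigr)=2^{-\kappa}\Bigl(2+\frac{\kappa+1}{s}\Bigr),$$
and $2^{-\kappa}\le\rho$. ∎

**Proof of Theorem 6.7.** Put $N=2^{d+1}$. Consider tilings of $[0,1)$ by *long* tiles of length $2/N$ and *short* tiles of length $1/N$. A tiling defines a CDF in $\mathcal T_d$, where $F(i)$ is the largest tile endpoint not exceeding $i/N$. Its nonempty cells are the tiles.

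An entropy-optimal tree has one leaf at depth $d$ for each long tile, one leaf at depth $d+1$ for each short tile, and no other leaves. The generator halts almost surely, so the leaves of the short tiles come in sibling pairs.

For the first claim, take a short tile at each end, with $2^d-1$ long tiles between them. The two short tiles have sibling leaves but are not adjacent, so $X$ and $Q(U)$ differ with positive probability. Both are determined by the first $d+1$ bits. Hence $\delta$ is a positive multiple of $2^{-d-1}$.

For the second claim, say that a query *touches* the tile $[a,b)$ if it exposes an outcome $i$ with $a<i/N\le b$. Retiling a stretch of consecutive tiles does not change the answer to any query that touches none of them.

We construct tilings $F_0,F_1,\dots$ with the following properties.

- The short tiles of $F_j$ form $j$ nested pairs, and the two leaves of each pair are siblings.
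- Inside all these pairs lies a stretch of $L_j$ consecutive long tiles. No run that outputs a short tile touches this stretch.

The tiling $F_0$ has only long tiles, and $L_0=2^d$. If $L_j\ge1$, obtain $F_{j+1}$ by retiling the stretch as one short tile, $L_j-1$ long tiles, and one short tile.

The runs that output the old short tiles are unchanged, so their leaves remain paired as before. The leaves of the two new short tiles must therefore be siblings. Their two runs touch at most $2W$ of the $L_j-1$ new long tiles. So some untouched stretch of these tiles, possibly empty, has length
$$L_{j+1}\ge\frac{L_j-1-2W}{2W+1}.$$
It follows that $L_{j+1}+2\ge(L_j+2)/(2W+1)$.

Let $r=\lfloor d/\log(2W+1)\rfloor$, and assume $r\ge1$, since otherwise the claim is trivial. For $j<r$ we have $L_j+2\ge2^d/(2W+1)^j\ge3$. Hence $F_r$ exists.

Let $x$ be the outcome of the left tile in the innermost pair of $F_r$. Each of the $r$ pairs has a parent node at depth $d$, with one child returning at most $x$ and the other returning more than $x$. The seed intervals of these parents are disjoint, so at most one contains $F(x)$ in its interior.

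On each of the other seed intervals, $\mathbf 1[Q(U)\le x]$ is constant, and it differs from $\mathbf 1[X\le x]$ on one of the two children. Therefore $2\delta\ge(r-1)2^{-d-1}$. ∎

**Proof of Corollary 6.8.** The lower bound is the larger of the two bounds in Theorem 6.7. For the upper bound, apply Theorem 6.6 with $k=d$ and $D=d+1$, taking $B$ to be the largest power of two not exceeding $\sqrt W$. Each run makes $O(\sqrt W\,d^2)$ queries, which is at most $W$ if $W\ge cd^4$ and $c$ is large enough. Finally, $\log B=\Omega(\log W)$, $\rho\le2^{-d}$, and $\kappa\le d+1$. ∎
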